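# Optimal convergence exponents of tensor methods in UMD spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function with Lipschitz continuous derivatives of orders up to $p$ by methods which receive only the derivatives of orders up to $q\le p$. The norm comes from an arbitrary infinite-dimensional Banach space with unconditional martingale differences (UMD), for example $\ell_a$ or a Schatten class with $1<a<\infty$. The feasible set is the unit ball of a finite-dimensional subspace, and the function is convex on this whole subspace. Let $r$ be the infimum of the cotypes of the space, and let $m$ be the smallest even number greater than $q$. We prove that the best dimension-free bound for the residual after $N$ oracle calls is $N^{-\alpha+o(1)}$, where $\alpha=p+\frac{p+1}{r}$ for $p<m$, and $\alpha=\max\{m,\,m-1+\frac mr\}$ for $p\ge m$. The exponent is the same for deterministic and randomized methods. For the maximum and spectral norms, the exponent of deterministic methods in high dimension is $\min\{p,m\}$, up to logarithmic factors in the dimension and the accuracy. We count only oracle calls. One of our two methods uses a non-constructive selection rule.

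**Keywords:** tensor methods; oracle complexity; non-Euclidean norms; martingales; convex optimization

## 1. Introduction

**Motivation.** Nesterov [19] showed that, in a Euclidean norm, an inexact third-order step costs about as much as a second-order one. Later he attained the third-order rate without computing third derivatives [20]. So the order $q$ of the oracle and the order $p$ of smoothness are separate parameters of a problem class. Garg et al. [13] asked for the complexity of the classes with $q<p$, and Dorn [10] recently found the optimal exponents for the Euclidean norm. In that geometry, smoothness beyond the order $m-1$ does not improve the exponent, where $m$ is the smallest even number greater than $q$.

For other norms, the published theory concerns the case $q=p$. In $\ell_r$ with $2\le r\le\infty$, the optimal exponent is then $p+\frac{p+1}{r}$. See Guzmán and Nemirovski [14] for $p=1$, and Contreras, Guzmán and Martínez-Rubio [8] for all $p$. Faster first-order rates hold if one structured matrix dominates all Hessians of the objective [24].

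The Euclidean arguments for $q<p$ do not extend to these norms, for two reasons. First, the relative smoothness used in [19] relies on the bound $D^2(\|\cdot\|^4)(h)[u]^2\ge c\|h\|^2\|u\|^2$, which fails in $\ell_r$ for $r>2$. Second, the Euclidean lower bounds come from polynomials of degree $m$. For $r>m$, these polynomials do not match the known upper bounds.

In this paper we find the exponent for all pairs $1\le q\le p$ and all infinite-dimensional UMD spaces. We minimize over the unit balls of finite-dimensional subspaces. The objective is convex on the whole subspace, and the Lipschitz constants of its derivatives of orders $0,\dots,p$ on the ball of radius three are at most one. The best dimension-free guarantee after $N$ oracle calls is $N^{-\alpha+o(1)}$, where

$$
\alpha=\begin{cases}p+\dfrac{p+1}{r},& p<m,\\[2mm] m-1+\dfrac{m}{\min\{r,m\}},& p\ge m,\end{cases}\qquad m=2\lfloor q/2\rfloor+2, \tag{1}
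$$

and $r$ is the infimum of the cotypes of the space (Theorem 6.1). For $\ell_a$ and the Schatten classes, $r=\max\{2,a\}$.

Formula (1) has two consequences. In all these spaces, an oracle of even order gives the same exponent as the oracle of the next odd order. Also, there is a threshold at $r=m$. For $r\le m$, smoothness beyond the order $m-1$ gives nothing. For $r>m$, one more order of smoothness raises the exponent to $m$, whatever the value of $r$, although the method never sees the additional derivative. For example, in $\ell_8$ the second-order methods have exponents $\frac{19}{8},\frac72,4$ for $p=2$, $p=3$, $p\ge4$. The fourth-order methods have exponents $\frac{37}{8},\frac{23}{4},6$ for $p=4$, $p=5$, $p\ge6$.

In Section 2 we prove a one-step inequality which holds in any norm and replaces relative smoothness. The use of even derivatives goes back to [20] and [2]. Compensating for constant factors by a short step is familiar from [1] and [10], and the contracted objective is taken from [9].

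In Section 3 we apply this inequality to the auxiliary problem of an accelerated scheme and obtain the exponent $p+\frac{p+1}{r}$. The upper level is a variant of the known schemes with ball subproblems and damping [6–8]. The lower level uses accumulated regularization in the spirit of [3].

In Section 4 we obtain the exponent $m$. There we estimate the errors of all steps together, using the slow variation of the unobserved derivative along the trajectory. Our selection rule adapts the martingale technique from online learning, where the UMD property was used in [12]. Bounds on the movement of selectors were used for acceleration in [16].

Section 5 contains the lower bounds, and Section 6 derives (1).

**Notation and generalities.** Throughout, $E$ is a finite-dimensional real space with an arbitrary norm, $B_E$ is its unit ball, and $E^*$ is its dual. For a $j$-linear form $T$, we put
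$$\|T\|=\max\{|T[h_1,\dots,h_j]|:\ \|h_i\|\le1\}.$$
We write $D^jf(x)[h]^j$ for the value of the $j$th derivative on $j$ copies of $h$, and $D^jf(x)[h]^{j-1}\in E^*$ for its contraction with $j-1$ copies. If $D^pf$ has Lipschitz constant $L_p$ on the segment $[x,x+h]$, then

$$
\Big|f(x+h)-\sum_{i=0}^p\frac1{i!}D^if(x)[h]^i\Big|\le\frac{L_p}{(p+1)!}\|h\|^{p+1}. \tag{2}
$$

An *oracle of order* $q$ returns $f(x),Df(x),\dots,D^qf(x)$. The symbol $\mathbb E$ denotes expectation, and all martingales are defined on finite probability spaces. Unless we say otherwise, $C$ and $c$ are positive constants which depend only on $p$ and $q$.

## 2. Basic step with even derivatives

Consider the composite problem

$$
F_*=\min_{x\in Q}\{F(x)=f(x)+\Psi(x)\}, \tag{3}
$$

and let $x^*$ be one of its solutions.

**Assumption 2.1:** *The set $Q\subset E$ is convex and compact, with nonempty interior and diameter at most $R$. The function $\Psi$ is known, convex and continuous on $Q$. The function $f$ is convex and $p$ times continuously differentiable on $E$, where $p\ge1$. For $0\le j\le p$, the derivative $D^jf$ has a known Lipschitz constant $L_j>0$ on the set $Q+(Q-Q)$.*

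The following quantity will appear only under logarithms:

$$
\Delta=L_0R+L_1R^2+\max_Q\Psi-\min_Q\Psi. \tag{4}
$$

Fix an even number $m\in\{p,p+1,p+2\}$. For $y\in Q$ and $h\in E$, define

$$
G_y(h)=\sum_{i=2,4,\dots,m-2}\frac2{i!}D^if(y)[h]^{i-1},\qquad 
e_y(h)=\begin{cases}|D^pf(y)[h]^p|,& m=p,\\ 0,& m>p.\end{cases} \tag{5}
$$

For $m=2$ the sum is empty.

**Lemma 2.1:** *There is a number $\theta\in(0,\frac12]$, depending only on $p$, with the following property. If $y,\ y+h,\ y+h'\in Q$ and $\|h\|,\|h'\|\le\varrho$, then*

$$
\begin{aligned}
f(y+\theta h)\le{}&(1-\theta)f(y)+\theta f(y+h')+\theta\langle\nabla f(y)+2G_y(\theta h),\,h-h'\rangle\\
&+2e_y(h)+4L_p\varrho^{p+1}.
\end{aligned}\tag{6}
$$

**Proof:** Put $\beta(u)=f(y+u)-f(y)-\langle\nabla f(y),u\rangle$, $w=\theta h$ and $\delta=L_p\varrho^{p+1}$. The function $\beta$ is convex and nonnegative, and $\beta(0)=0$. Inequality (6) is the same as

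$$
\beta(w)-\theta\beta(h')\le2\langle G_y(w),w\rangle-2\theta\langle G_y(w),h'\rangle+2e_y(h)+4\delta. \tag{7}
$$

The odd terms cancel in the Taylor expansion of $\beta(w)+\beta(-w)$. Since $y-w\in Q+(Q-Q)$, we get

$$
\beta(w)\le\beta(w)+\beta(-w)\overset{(2)}{\le}\langle G_y(w),w\rangle+e_y(h)+\delta. \tag{8}
$$

Let $1\le s\le1/\theta$, and consider the polynomial
$$\pi(a,b)=\sum_{i=2}^p\frac1{i!}D^if(y)[asw+bh']^i.$$
On the triangle $a,b\ge0$, $a+b\le1$, inequality (2) and convexity of $\beta$ give $|\pi(a,b)|\le\beta(sw)+\beta(h')+\delta$. All norms on the polynomials of degree at most $p$ in two variables are equivalent. So the same bound, multiplied by a constant, holds for each coefficient of $\pi$. The coefficient of $a^{i-1}b$ is $\frac{s^{i-1}}{(i-1)!}\langle D^if(y)[w]^{i-1},h'\rangle$. Hence
$$|\langle G_y(w),h'\rangle|\le\frac{c_1}{s}\big(\beta(sw)+\beta(h')+\delta\big),$$
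where $c_1\ge1$ depends only on $p$.

In the same way, the polynomial $t\mapsto\pi(t/s,0)$ is bounded on $[0,1]$ by $\beta(w)+\delta$. Estimating it at $t=s$ and using (2), we obtain
$$\beta(sw)\le c_2s^p(\beta(w)+\delta),$$
where $c_2\ge2$ depends only on $p$. Choose $s=2c_1$ and $\theta=1/(c_2s^p)$. Then $s\le1/\theta$, and
$$2\theta|\langle G_y(w),h'\rangle|\le\beta(w)+\theta\beta(h')+2\delta.$$
This inequality and (8), multiplied by two, give (7). ■

We apply the lemma to a contracted objective. For a *centre* $x\in Q$ and $\tau\in(0,1]$, put

$$
y(u)=(1-\tau)x+\tau u,\quad \varphi(u)=\frac1\tau f(y(u)),\quad g_u(v)=\nabla f(y(u))+2G_{y(u)}\big(\theta\tau(v-u)\big). \tag{9}
$$

One call of the oracle of order $\max\{1,m-2\}$ at $y(u)$ determines the whole vector field $g_u(\cdot)$. This field is the gradient of a polynomial.

**Corollary 2.1:** *Let $\psi$ be convex on $Q$, and let $\Phi=\varphi+\psi$. Let $u,v,z\in Q$ satisfy $\|v-u\|,\|z-u\|\le\varrho$. Then the point $u_+=u+\theta(v-u)$ satisfies*

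$$
\begin{aligned}
\Phi(u_+)-\Phi(z)\le{}&(1-\theta)(\Phi(u)-\Phi(z))+\theta\big[\langle g_u(v),v-z\rangle+\psi(v)-\psi(z)\big]\\
&+2\tau^{p-1}e_{y(u)}(v-u)+4L_p\tau^p\varrho^{p+1}.
\end{aligned}\tag{10}
$$

**Proof:** Apply (6) with $h=\tau(v-u)$ and $h'=\tau(z-u)$, divide by $\tau$, and add the inequality $\psi(u_+)\le(1-\theta)\psi(u)+\theta\psi(v)$. ■

## 3. Inexact method with a uniformly convex prox-function

In this section $m=2\lfloor p/2\rfloor+2$. Thus $e_y\equiv0$, and the oracle has order $\max\{1,2\lfloor p/2\rfloor\}$.

We begin with the auxiliary problem. Let $S\subseteq Q$ be a convex compact set of diameter at most $2\rho$, and let $\psi$ be convex and continuous. At a point $u\in S$, the *inner step* finds $v\in S$ such that

$$
\langle g_u(v),v-z\rangle+\psi(v)-\psi(z)\le0,\qquad z\in S, \tag{11}
$$

and moves to $u+\theta(v-u)$. For $v$ we can take any minimizer over $S$ of the sum of $\psi$ and the polynomial with gradient $g_u$. For $p\le3$, this polynomial is convex and has degree at most two. By (10), after $j$ inner steps from a point $u^0$ we have

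$$
\Phi(u^j)-\min_S\Phi\le(1-\theta)^j\Big(\Phi(u^0)-\min_S\Phi\Big)+\frac{2^{p+3}}{\theta}L_p\tau^p\rho^{p+1}. \tag{12}
$$

The upper level needs more than a small residual. It needs a lower model which certifies this residual and is valid on the whole set $Q$.

**Lemma 3.1:** *Let $x,\bar v\in Q$, $\rho>0$, $S=\{z\in Q:\ \|z-\bar v\|\le\rho\}$, and*

$$
\eta\ge\frac{10\cdot2^{p+4}}{\theta}L_p\tau^p\rho^{p+1}. \tag{13}
$$

*In at most $C\ln(2+\Delta/\eta)$ oracle calls we can find a point $u\in S$ and the function*
$$\ell(z)=f(y(u))+\langle\nabla f(y(u)),z-y(u)\rangle+\Psi(z)$$
*such that*

$$
\ell(u)\le\ell(z)+\eta,\qquad z\in S. \tag{14}
$$

**Proof:** Put $\rho_i=2^{-i}\rho$, $\delta_i=2^{-i(p+1)}\eta/10$ and $\Phi_0=\varphi+\Psi$. We construct points $u_i\in S$ and functions
$$\Phi_i(z)=\Phi_{i-1}(z)+\frac{\delta_{i-1}}{\rho_i}\|z-u_{i-1}\|,\qquad i\ge1,$$
such that $\Phi_i(u_i)-\min_S\Phi_i\le\delta_i$ for all $i\ge0$. By (13), the last term in (12), written for the radius $\rho_i$, is at most $\delta_i/2$.

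The oscillation of $\Phi_0$ on $Q$ is at most $\Delta$. So $C\ln(2+\Delta/\eta)$ inner steps on $S$ produce $u_0$.

Let $i\ge1$ and $S_i=\{z\in S:\ \|z-u_{i-1}\|\le\rho_i\}$. For $z\in S\setminus S_i$ we have
$$\Phi_i(z)\ge\min_S\Phi_{i-1}+\delta_{i-1}\ge\Phi_i(u_{i-1}).$$
Hence $\min_{S_i}\Phi_i=\min_S\Phi_i$. Since $\Phi_i\ge\Phi_{i-1}$, the residual of $\Phi_i$ at $u_{i-1}$ is at most $\delta_{i-1}=2^{p+1}\delta_i$. Thus $\lceil(p+2)/\theta\rceil$ inner steps on $S_i$, started from $u_{i-1}$, produce $u_i$.

Stop at the first $I\ge0$ with $2^{-I}\Delta\le\delta_0$, and put $u=u_I$ and $t=2^{-I}$. The function $\Phi_I-\Phi_0$ has Lipschitz constant at most $\sum_{i\ge1}\delta_{i-1}/\rho_i\le4\delta_0/\rho$. Also, $\nabla\varphi(u)=\nabla f(y(u))$. Therefore, for $z\in S$,
$$-\delta_I\le\Phi_I(u+t(z-u))-\Phi_I(u)\le t\big[\ell(z)-\ell(u)+8\delta_0\big]+\tfrac12t^2L_1R^2.$$
Since $\delta_I/t\le\delta_0$ and $tL_1R^2\le\delta_0$, we get $\ell(u)-\ell(z)\le10\delta_0=\eta$. ■

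**Definition 3.1:** A continuous convex function $d$ on $Q$ is a *prox-function of degree $r\ge2$ and radius $R_d$* if $0\le d\le R_d^r$ and
$$d\big(\tfrac{u+v}2\big)\le\tfrac12d(u)+\tfrac12d(v)-\tfrac12\|u-v\|^r,\qquad u,v\in Q.$$

Let $\Omega$ be the sum of $d$ and a continuous convex function, and let $v$ minimize $\Omega$ over $Q$. Comparing $\Omega(v)$ with the value at the midpoint of $[v,z]$, we get

$$
\Omega(z)\ge\Omega(v)+\|z-v\|^r,\qquad z\in Q. \tag{15}
$$

Consider the following scheme with parameters $\epsilon>0$ and $K\ge2$.

> **Method (16)**
>
> **Initialization.** Choose $x_0\in Q$. Set $\tau=1/K$, $\rho=R_dK^{-1/r}$, $\eta=\epsilon/2$, $A_0=R_d^r/\Delta$, $\Omega_0=d+A_0F(x_0)$ and $v_0=\arg\min_Q\Omega_0$.
>
> **Iteration $k\ge0$.**
>
> 1. Compute $u$ and $\ell$ by Lemma 3.1 with $x=x_k$ and $\bar v=v_k$. Put $\hat x=y(u)$ and $a=\frac{\tau}{1-\tau}A_k$.
> 2. Let $v(\gamma)=\arg\min_Q(\Omega_k+\gamma a\ell)$. If $\|v(1)-v_k\|\le\rho$, set $\gamma=1$. Otherwise, find $\gamma\in(0,1)$ with $\|v(\gamma)-v_k\|=\rho$.
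> 3. Set $v_{k+1}=v(\gamma)$, $\Omega_{k+1}=\Omega_k+\gamma a\ell$ and $A_{k+1}=A_k+\gamma a$. Let $x_{k+1}$ be the better of the points $x_k$ and $\hat x$.

The minimizer $v(\gamma)$ is unique and hence continuous in $\gamma$. So Step 2 is well defined. It needs no oracle calls.

**Theorem 3.1:** *Let Assumption 2.1 hold, let $Q$ have a prox-function of degree $r$ and radius $R_d$, and let $0<\epsilon\le\Delta$. For a suitable $K$, method (16) finds an $\epsilon$-solution of problem (3) in at most*

$$
C\left[1+\Big(\frac{L_pR_d^{p+1}}{\epsilon}\Big)^{\frac1{p+(p+1)/r}}\right]\ln^2\frac{4\Delta}{\epsilon} \tag{17}
$$

*calls of the oracle of order $\max\{1,2\lfloor p/2\rfloor\}$.*

**Proof:** We have $\tau^p\rho^{p+1}=R_d^{p+1}K^{-p-(p+1)/r}$. Choose the smallest $K\ge2$ for which (13) holds. We prove by induction that

$$
\Omega_k(v_k)\ge A_k(F(x_k)-\eta)+\sum_{i=1}^k\|v_i-v_{i-1}\|^r. \tag{18}
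$$

For $k=0$, this follows from $d\ge0$. Since $\|v_{k+1}-v_k\|\le\rho$, inequalities (15) and (14) give
$$\Omega_{k+1}(v_{k+1})\ge\Omega_k(v_k)+\|v_{k+1}-v_k\|^r+\gamma a(\ell(u)-\eta).$$
The function $\ell$ is convex, $\ell\le F$, and $\ell(\hat x)=F(\hat x)$. Hence $A_kF(x_k)+a\ell(u)\ge(A_k+a)F(\hat x)$, and
$$A_kF(x_k)+\gamma a\ell(u)\ge(1-\gamma)A_kF(x_k)+\gamma(A_k+a)F(\hat x)\ge A_{k+1}F(x_{k+1}).$$
This proves (18).

On the other hand, $\Omega_k(x^*)\le R_d^r+A_0\Delta+A_kF_*=2R_d^r+A_kF_*$. So, as long as $F(x_k)-F_*>\epsilon$, we have
$$\frac\epsilon2A_k+\sum_{i=1}^k\|v_i-v_{i-1}\|^r\le2R_d^r.$$
Each iteration with $\gamma<1$ adds $R_d^r/K$ to the sum, so there are at most $2K$ of them. Each iteration with $\gamma=1$ multiplies $A_k$ by at least $e^{1/K}$, so there are at most $K\ln(4\Delta/\epsilon)$ of them. Lemma 3.1 bounds the cost of one iteration. ■

For $p=3$, this is a second-order method with convex subproblems and the exponent $3+\frac4r$.

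## 4. Method based on martingale transforms

Now let $p=m$ be even. The oracle has order $\max\{1,m-2\}$, and inequality (10) contains the unobserved term $|D^mf(y)[h]^m|$. Replacing it by $L_{m-1}\|h\|^m$ loses too much when $r>m$. Instead, we estimate the sum of these terms over the whole process.

**Definition 4.1:** Denote by $\kappa=\kappa_m(E)\ge1$ the smallest constant such that

$$
\mathbb E\Big\|\sum_{t=1}^N\varepsilon_t(M_t-M_{t-1})\Big\|^m\le\kappa^m \tag{19}
$$

for all $N$, all signs $\varepsilon_t=\pm1$, and all martingales with values in $B_E$ and $M_0=0$.

For a sequence $\mathbf h=(h_1,\dots,h_N)$ in $E$, define the norm
$$[\mathbf h]=\Big(\mathbb E\Big\|\sum_{t=1}^N\varepsilon_th_t\Big\|^m\Big)^{1/m},$$
where the signs are independent and uniform. By Jensen's inequality, this norm does not increase when some of the $h_t$ are replaced by zeros. The next lemma is a standard averaging argument; compare [4].

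**Lemma 4.1:** *For any $m$-linear form $T$ we have $\sum_{t=1}^N|T[h_t]^m|\le\|T\|\,[\mathbf h]^m$.*

**Proof:** Let $\sigma_t=\pm1$ be the sign of $T[h_t]^m$. Take independent uniform signs $\varepsilon^i_t$ for $1\le i<m$, and put $\varepsilon_t^m=\sigma_t\varepsilon^1_t\cdots\varepsilon_t^{m-1}$. In the expansion of
$$\mathbb E\,T\Big[\sum_t\varepsilon^1_th_t,\dots,\sum_t\varepsilon^m_th_t\Big]$$
only the terms with $m$ equal indices survive. Their sum is $\sum_t|T[h_t]^m|$. Each of the $m$ arguments has the same distribution as $\sum_t\varepsilon_th_t$. It remains to apply Hölder's inequality. ■

Thus the cost of the process is a function of its whole trajectory. The next lemma shows that a deterministic rule can control any such cost as well as a martingale does.

Call a function $\lambda(v,z)$ on $Q\times Q$ a *loss* if it is continuous in $v$, concave in $z$, and $\lambda(z,z)=0$.

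**Lemma 4.2:** *Let $P:Q^N\to\mathbb R$ be continuous. Let $P^*$ be the supremum of $\mathbb EP(M_1,\dots,M_N)$ over all martingales with values in $Q$. There is a rule which receives losses $\lambda_1,\dots,\lambda_N$ one at a time, answers $\lambda_t$ with a point $v_t\in Q$, and ensures*

$$
\sum_{t=1}^N\lambda_t(v_t,z)+P(v_1,\dots,v_N)\le P^*,\qquad z\in Q. \tag{20}
$$

*Each loss may depend on the previous answers.*

**Proof:** Write $\mathbf v_t=(v_1,\dots,v_t)$. Put $U_N(z;\mathbf v_N)=P(\mathbf v_N)$, and define recursively
$$U_{t-1}(z;\mathbf v_{t-1})=\sup\sum_i\mu_iU_t(z_i;\mathbf v_{t-1},z_i).$$
The supremum is taken over all representations of $z$ as a finite convex combination $\sum_i\mu_iz_i$ of points in $Q$.

These functions are bounded and concave in $z$. For fixed $z$, they inherit the modulus of continuity of $P$ in the remaining variables. The trivial representation gives $U_t(z;\mathbf v_{t-1},z)\le U_{t-1}(z;\mathbf v_{t-1})$. Finally, successive representations form a martingale, so $U_0\le P^*$.

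We maintain the inequality

$$
\sum_{i=1}^t\lambda_i(v_i,z)+U_t(z;\mathbf v_t)\le P^*,\qquad z\in Q. \tag{21}
$$

It holds for $t=0$. Suppose that it holds for $t-1$, and put
$$\Xi(v,z)=\sum_{i<t}\lambda_i(v_i,z)+\lambda_t(v,z)+U_t(z;\mathbf v_{t-1},v).$$
This function is continuous in $v$ and concave in $z$, and $\Xi(z,z)\le P^*$. For such a function on a convex compact set, Ky Fan's inequality [11] states that
$$\min_v\sup_z\Xi(v,z)\le\sup_z\Xi(z,z).$$
Choosing a minimizer as $v_t$, we get (21). For $t=N$, this is (20). ■

We can now describe the method. Put $H=L_{m-1}+L_mR$ and

$$
\tau=\min\Big\{1,\ \frac{\theta}{\kappa R}\Big(\frac{\epsilon}{16H}\Big)^{1/m}\Big\},\quad K=\Big\lceil\frac1\tau\ln\frac{4\Delta}\epsilon\Big\rceil,\quad J=\Big\lceil\frac1\theta\ln\frac{4\Delta}\epsilon\Big\rceil,\quad N=KJ. \tag{22}
$$

The $k$th iteration consists of the steps $t\in I_k=\{(k-1)J+1,\dots,kJ\}$. To a step $t\in I_k$ we assign the weight $c_t=\tau(1-\tau)^{K-k}(1-\theta)^{kJ-t}$.

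> **Method (23)**
>
> **Initialization.** Choose $x_0=u_0=v_0\in Q$. Start the rule of Lemma 4.2 with
> $$P(v_1,\dots,v_N)=2H(\tau/\theta)^m\,\big[(v_t-v_{t-1})_{t=1}^N\big]^m.$$
>
> **Iteration $k=1,\dots,K$.** Use (9) with the centre $x_{k-1}$. For $t\in I_k$ do:
>
> 1. Call the oracle at $y(u_{t-1})$ and form the loss
> $$\lambda_t(v,z)=\theta c_t\big[\langle g_{u_{t-1}}(v),v-z\rangle+\Psi(v)-\Psi(z)\big].$$
> 2. Get $v_t$ from the rule, and set $u_t=u_{t-1}+\theta(v_t-u_{t-1})$.
>
> After these steps, set $x_k=(1-\tau)x_{k-1}+\tau u_{kJ}$.

The rule is started only once. All auxiliary problems share the single budget $P^*$.

**Theorem 4.1:** *Let Assumption 2.1 hold with an even $p=m$, and let $0<\epsilon\le\Delta$. Then method (23) gives $F(x_K)-F_*\le\epsilon$. It makes at most*

$$
C\left[1+\kappa_m(E)\Big(\frac{L_{m-1}R^m+L_mR^{m+1}}{\epsilon}\Big)^{1/m}\right]\ln^2\frac{4\Delta}\epsilon \tag{24}
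$$

*calls of the oracle of order $\max\{1,m-2\}$.*

**Proof:** Denote by $\Phi_k$ the function $\varphi+\Psi$ with the centre $x_{k-1}$. By convexity,
$$F(x_k)\le\tau\Phi_k(u_{kJ})+(1-\tau)\Psi(x_{k-1}),\qquad \tau\Phi_k(x^*)\le(1-\tau)f(x_{k-1})+\tau F_*.$$
Therefore

$$
F(x_k)-F_*\le(1-\tau)(F(x_{k-1})-F_*)+\tau\big(\Phi_k(u_{kJ})-\Phi_k(x^*)\big). \tag{25}
$$

Put $h_t=v_t-u_{t-1}$ and $T_k=D^mf(x_{k-1})$. For $t\in I_k$ we have $\|D^mf(y(u_{t-1}))-T_k\|\le L_m\tau R$. So (10) with $\varrho=R$ gives
$$
\begin{aligned}
\Phi_k(u_t)-\Phi_k(x^*)\le{}&(1-\theta)\big(\Phi_k(u_{t-1})-\Phi_k(x^*)\big)+\frac{\lambda_t(v_t,x^*)}{c_t}\\
&+2\tau^{m-1}|T_k[h_t]^m|+6L_m\tau^mR^{m+1}.
\end{aligned}
$$
The oscillations of $F$ and $\Phi_k$ on $Q$ are at most $\Delta$, and $\sum_tc_t\le1/\theta$. Iterating the last inequality and then (25), we get

$$
\begin{aligned}
F(x_K)-F_*\le{}&\big[(1-\tau)^K+(1-\theta)^J\big]\Delta+\frac6\theta L_m\tau^mR^{m+1}\\
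&+\sum_{t=1}^N\lambda_t(v_t,x^*)+2\tau^m\Sigma,
\end{aligned}\tag{26}
$$

where $\Sigma=\sum_{k=1}^K(1-\tau)^{K-k}\sum_{t\in I_k}|T_k[h_t]^m|$.

To estimate $\Sigma$, write $T_k=T_K+\sum_{j=k}^{K-1}(T_j-T_{j+1})$. Note that $\|T_K\|\le L_{m-1}$ and $\|T_j-T_{j+1}\|\le L_m\tau R$. Also, $(1-\tau)^{K-k}\le(1-\tau)^{K-j}$ for $j\ge k$. Hence, by Lemma 4.1,
$$\Sigma\le\sum_{t=1}^N|T_K[h_t]^m|+\sum_{j=1}^{K-1}(1-\tau)^{K-j}\sum_{t=1}^N|(T_j-T_{j+1})[h_t]^m|\le H\,[\mathbf h]^m.$$

Next, $h_t=(v_t-v_{t-1})+(1-\theta)h_{t-1}$, with $h_0=0$. So $\mathbf h$ is the sum of the shifts of the sequence $(v_t-v_{t-1})$ by $i=0,1,\dots$ positions, taken with the weights $(1-\theta)^i$. A shift does not increase the norm $[\,\cdot\,]$. Thus $[\mathbf h]\le\theta^{-1}[(v_t-v_{t-1})_{t=1}^N]$, and
$$2\tau^m\Sigma\le P(v_1,\dots,v_N).$$
By (20), the second line of (26) is at most $P^*$.

It remains to bound $P^*$. Let $M_1,\dots,M_N$ be a martingale in $Q$, and let $\sigma$ be an independent uniform sign. The sequence $0,\ \sigma(M_1-v_0)/R,\dots,\sigma(M_N-v_0)/R$ is a martingale in $B_E$. Applying (19) to it and averaging over the signs, we get $P^*\le2H(\kappa\tau R/\theta)^m$. Consequently,
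$$F(x_K)-F_*\le\frac\epsilon2+8H\Big(\frac{\kappa\tau R}\theta\Big)^m\overset{(22)}{\le}\epsilon.$$
The number of oracle calls is $KJ$, which gives (24). ■

## 5. Lower complexity bounds

From now on, $Q=B_E$ and $\Psi\equiv0$. Denote by $\mathcal F_p(E)$ the class of functions which satisfy Assumption 2.1 with $L_0=\dots=L_p=1$.

Let $1\le q\le p$ and $m=2\lfloor q/2\rfloor+2$. A method makes $N\ge1$ calls of the oracle of order $q$ at points $x_1,\dots,x_N\in3B_E$. Then it returns a point $x_M\in B_E$, where $M=N+1$. The rules of a randomized method are Borel functions of a random seed and of the previous answers, defined for all possible answers. The *error* of a method is the supremum over $\mathcal F_p(E)$ of its expected residual.

**Definition 5.1:** The space $E$ *covers* $\ell_r^n$ if there is a linear map $W:E\to\ell_r^n$ such that $\frac12B_{\ell_r^n}\subseteq W(B_E)\subseteq B_{\ell_r^n}$.

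Let $2\le r\le\infty$, let $r'$ be the conjugate exponent, and let $E$ cover $\ell_r^n$ with $n=Ml$. Split $Wx$ into $M$ blocks $W_ix\in\mathbb R^l$. For vectors $w_i\in\mathbb R^l$ with $\|w_i\|_{r'}=1$, put
$$t_i(x)=\langle w_i,W_ix\rangle,\qquad b=\tfrac12M^{-1/r}.$$
Then

$$
\|(t_1(x),\dots,t_M(x))\|_r\le\|x\|,\qquad t_1(x^\circ)=\dots=t_M(x^\circ)=b\ \text{ for some }x^\circ\in B_E. \tag{27}
$$

For the second relation, take a preimage of the vector whose $i$th block is $b$ times a unit vector norming $w_i$. We choose the vectors $w_i$ in one of two ways.

- *Deterministic methods.* Let $l=M+1$. When $x_j$ is known, choose $w_j$ orthogonal to $W_jx_1,\dots,W_jx_j$. Then $t_i(x_j)=0$ for all $i\ge j$.
- *Randomized methods.* Let $w_i=l^{-1/r'}\sigma_i$, where the vectors $\sigma_i\in\{-1,1\}^l$ are independent and uniform. Then $t_i(x)=l^{-1/2}\langle\sigma_i,\zeta_i(x)\rangle$, where $\zeta_i(x)=l^{1/r-1/2}W_ix$. The Euclidean norm of this vector satisfies $|\zeta_i(x)|\le\|x\|$.

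The first bound follows the known scheme of smoothing a maximum with offsets [8,13,14]. We give a proof because we need bounds on all lower derivatives as well.

**Theorem 5.1:** *Let $E$ cover $\ell_r^{Ml}$. For $l=M+1$, the error of any deterministic method is at least $c\,M^{-p-(p+1)/r}/\ln^pM$. The same is true for randomized methods if $l$ is large enough in terms of $N$, $p$ and $r$.*

**Proof:** Put $\mu=b/(16M)$ and $\xi_i(x)=-t_i(x)/\mu-4i$. With the functions $S_j$ and the number $\nu$ from Lemma A.1, define $f_j(x)=\mu S_j(\xi(x))$ and $f=f_M$.

Answer the $j$th call by the derivatives of $f_j$, which involves only $w_1,\dots,w_j$. Suppose that

$$
|t_i(x_j)|\le\mu,\qquad 1\le j\le i\le M. \tag{28}
$$

Then $\xi_i(x_j)\le\xi_j(x_j)-2$ for $i>j$. By Lemma A.1, $f=f_j$ near $x_j$, so all answers are correct for $f$. Moreover,
$$f(x_M)\ge\mu\xi_M(x_M)\ge-5M\mu\ge-\tfrac b2,\qquad f(x^\circ)\le\mu\big(\max_i\xi_i(x^\circ)+1\big)\le-b.$$
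Thus the residual is at least $b/2$.

In the deterministic case, (28) holds by construction. In the randomized case, $x_j$ is independent of $w_j,\dots,w_M$, so $\mathbb E\,t_i(x_j)^2\le9/l$ for $i\ge j$. For large $l$, (28) therefore holds with probability at least $\frac12$.

By (27) and Lemma A.1, $\|D^{j+1}f\|\le C(\nu/\mu)^j$ for $0\le j\le p$. Hence $c(\mu/\nu)^pf\in\mathcal F_p(E)$, and the error is at least $c\,b(\mu/\nu)^p$. ■

The second bound uses a chain of powers, as in [5]. A random query would reveal all links of this chain, so we hide them in Gaussian noise. Such perturbations were used in [10] for the Euclidean case. The recursive estimate of the information is in the spirit of [23].

**Theorem 5.2:** *Let $E$ cover $\ell_r^{Ml}$. For $l=M+1$, the error of any deterministic method is at least $c\,M^{-\max\{m,\,m-1+m/r\}}$. The same is true for randomized methods if $l$ is large enough in terms of $N$, $q$ and $r$. Both bounds hold already on polynomials of degree $m$.*

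**Proof:** Put $t_0\equiv b$ and
$$f_0(x)=\sum_{i=1}^M\big(t_{i-1}(x)-t_i(x)\big)^m.$$
This polynomial is convex, and $f_0(x^\circ)=0$. By Jensen's inequality,

$$
f_0(x)\ge g:=M^{1-m}(b/2)^m\quad\text{whenever } |t_M(x)|\le b/2. \tag{29}
$$

Let $\Lambda=\max\{1,M^{1/m-1/r}\}$. By (27), $\|(t_i(x))_{i=1}^M\|_m\le\Lambda\|x\|$. So Hölder's inequality bounds all derivatives of $f_0$ on $3B_E$ by $m!\,(7\Lambda)^m$. Since
$$g/\Lambda^m=4^{-m}M^{-\max\{m,\,m-1+m/r\}},$$
it is enough to force a residual of order $g$ and then rescale.

*Deterministic methods.* The terms of $f_0$ with $i>j$ vanish at $x_j$, together with their derivatives of orders up to $m-1\ge q$. So the $j$th answer involves only $w_1,\dots,w_j$, and the construction is consistent. Since $t_M(x_M)=0$, (29) gives the result.

*Randomized methods.* Put $\tilde x=(1,\zeta_1(x),\dots,\zeta_M(x))\in\mathbb R^{n+1}$. Let $\omega_0=(b,0,\dots,0)$. For $i\ge1$, let $\omega_i\in\mathbb R^{n+1}$ contain $l^{-1/2}\sigma_i$ in the $i$th block and zeros elsewhere. With $a_i=\omega_{i-1}-\omega_i$ and $T=\sum_{i=1}^Ma_i^{\otimes m}$, we have $f_0(x)=\langle T,\tilde x^{\otimes m}\rangle$.

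Let $Z$ be a tensor of order $m$ with independent entries $\mathcal N(0,\gamma^2/l)$, independent of the $\sigma_i$. Take a $\frac1{2m}$-net of the unit sphere with at most $(6m)^{n+1}$ points. The union bound over this net shows that, with probability at least $0.9$, the Euclidean multilinear norm of $Z$ is at most $\eta=C\gamma\sqrt M$. Call this event $\mathcal G$, and define
$$f(x)=\langle T+Z,\tilde x^{\otimes m}\rangle+m\eta\,|\tilde x|^m.$$
On $\mathcal G$, the Hessian of $\langle Z,\tilde x^{\otimes m}\rangle$ in $\tilde x$ has norm at most $m(m-1)\eta|\tilde x|^{m-2}$. The last term compensates for it, so $f$ is convex.

Since $|\zeta_i(x)|\le\|x\|$, we can fix $\gamma>0$ *independently of $l$* so that, on $\mathcal G$, the function $f-f_0$ and all its derivatives are bounded by $g/4$ on $3B_E$.

Fix the seed of the method. Let $V_j$ be the orthogonal complement of $\tilde x_1,\dots,\tilde x_j$, with $V_0=\mathbb R^{n+1}$. Let $e_j$ be a unit vector spanning $V_{j-1}\ominus V_j$, or zero if this space is trivial. Denote by $\Pi_j$ the orthogonal projector onto $V_{j-1}^{\otimes m}\ominus V_j^{\otimes m}$, and put $Y_j=\Pi_j(T+Z)$.

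A derivative of order less than $m$ at $x_j$ evaluates $T+Z$ only on tensor products with at least one factor $\tilde x_j$. So the $j$th answer is determined by $Y_1,\dots,Y_j$. In particular, $x_j$, $e_j$ and $\Pi_j$ are functions of $Y_1,\dots,Y_{j-1}$.

The projectors $\Pi_j$ are mutually orthogonal. By induction, conditionally on $\sigma=(\sigma_1,\dots,\sigma_M)$ and $Y_1,\dots,Y_{j-1}$, the tensor $Y_j$ is Gaussian with mean $\Pi_jT$ and covariance $\frac{\gamma^2}l\Pi_j$.

Compare this process with a reference process, in which the mean of $Y_j$ is replaced by $\Pi_j\sum_{i\le j}a_i^{\otimes m}$. Let $\mathcal K_j$ be the relative entropy of the true law of $(\sigma,Y_1,\dots,Y_j)$ with respect to the reference law. For $|a|\le2$,
$$|\Pi_ja^{\otimes m}|^2=|\mathrm{proj}_{V_{j-1}}a|^{2m}-|\mathrm{proj}_{V_j}a|^{2m}\le m4^{m-1}\langle a,e_j\rangle^2.$$
Hence the chain rule for relative entropy gives

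$$
\mathcal K_j-\mathcal K_{j-1}=\frac l{2\gamma^2}\,\mathbb E\Big|\Pi_j\sum_{i>j}a_i^{\otimes m}\Big|^2\le\frac{CM}{\gamma^2}\sum_{i\ge j}l\,\mathbb E\langle\omega_i,e_j\rangle^2. \tag{30}
$$

In the reference process, $Y_1,\dots,Y_{j-1}$ are independent of $\sigma_j,\dots,\sigma_M$. Let $e$ be any function of $Y_1,\dots,Y_{j-1}$ with $|e|\le1$, and let $i\ge j$. Under the reference law, $\sqrt l\langle\omega_i,e\rangle$ is sub-Gaussian with parameter one. So the reference expectation of $\exp(\frac l4\langle\omega_i,e\rangle^2)$ is at most $\sqrt2$. The variational inequality for relative entropy then gives

$$
l\,\mathbb E\langle\omega_i,e\rangle^2\le4\mathcal K_{j-1}+2. \tag{31}
$$

Since $\mathcal K_0=0$, inequalities (30) and (31) bound $\mathcal K_N$ by a number which depends neither on $l$ nor on the method.

Finally, apply (31) with $i=j=M$ and with $e$ equal to $\zeta_M(x_M)$, placed in the last block. We get $\mathbb E\,t_M(x_M)^2\le(4\mathcal K_N+2)/l$. So, for large $l$, the events $\mathcal G$ and $|t_M(x_M)|\le b/2$ occur together with probability at least $0.8$. In this case $f(x_M)-f(x^\circ)\ge g/2$ by (29). The event $\mathcal G$ does not depend on the seed. Averaging, we find a fixed convex polynomial, with derivatives bounded by $C\Lambda^m$ on $3B_E$, for which the expected residual is at least $0.4g$. ■

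## 6. Optimal exponents

A Banach space $X$ has the *UMD property* if, for some $s\in(1,\infty)$, changing the signs of the differences of an $X$-valued martingale increases its $L^s$-norm by at most a fixed factor. It has *cotype* $s\ge2$ if $\sum_t\|h_t\|^s\le C_X\,\mathbb E\|\sum_t\varepsilon_th_t\|^s$ for all finite sequences.

Let $X$ be an infinite-dimensional UMD space, and let $r$ be the infimum of its cotypes. Then $2\le r<\infty$. We use three classical facts; see [15] for an exposition.

- **(F1)** The UMD inequality holds for every $s\in(1,\infty)$. So $\kappa_m(E)$ is bounded uniformly over the finite-dimensional subspaces $E\subset X$.
- **(F2)** For any $s>r$, the space $X$ has martingale cotype $s$. By Pisier's theorem [21], it has an equivalent norm $\|\cdot\|_\circ$ with $\|\frac{u+v}2\|_\circ^s+\|\frac{u-v}2\|^s\le\frac12(\|u\|_\circ^s+\|v\|_\circ^s)$.
- **(F3)** The space $X$ is $K$-convex, so the supremum of the types of $X^*$ equals $r'$. By the Maurey–Pisier theorem [17], $X^*$ contains almost isometric copies of $\ell_{r'}^n$ for all $n$.

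Denote by $\mathcal E_{q,p}(N)$ the supremum, over the finite-dimensional subspaces $E\subset X$, of the infimum of the errors on $\mathcal F_p(E)$ of the methods with $N$ calls of the oracle of order $q$.

**Theorem 6.1:** *Let $X$ be an infinite-dimensional UMD space, let $1\le q\le p$, and let $\alpha$ be given by (1). Then*
$$\mathcal E_{q,p}(N)=N^{-\alpha+o(1)},\qquad N\to\infty,$$
*both for deterministic and for randomized methods.*

**Proof:** We start with the upper bounds. Fix $s>r$. By (F2), $d(x)=2^{s-1}\|x\|_\circ^s$ is a prox-function of degree $s$ on every ball $B_E$. Its radius does not depend on $E$.

If $p<m$, then $\max\{1,2\lfloor p/2\rfloor\}\le q$, and Theorem 3.1 gives the exponent $p+\frac{p+1}s$.

If $p\ge m$, then Theorem 3.1 with the smoothness order $m-1$ gives the exponent $m-1+\frac ms$. Theorem 4.1 and (F1) give the exponent $m$. Both methods use the oracle of order $\max\{1,m-2\}\le q$.

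All these methods are deterministic. Letting $s\downarrow r$, we get $\mathcal E_{q,p}(N)\le N^{-\alpha+o(1)}$.

For the lower bounds, fix $n$ and take the adjoint of the embedding in (F3). This gives a map $W:X\to\ell_r^n$ with $\frac23B_{\ell^n_r}\subseteq W(B_X)\subseteq B_{\ell_r^n}$. Choose a polytope between $\frac12B_{\ell_r^n}$ and $\frac23B_{\ell_r^n}$, and lift its vertices to $B_X$. The span of these points covers $\ell_r^n$. It remains to apply Theorem 5.1 for $p<m$ and Theorem 5.2 for $p\ge m$. ■

The maximum and spectral norms correspond to $r=\infty$. For them, the constant in (19) grows with the dimension, but slowly.

**Corollary 6.1:** *Let $E$ be $\mathbb R^n$ with the maximum norm, or $\mathbb R^{n\times n}$ with the spectral norm, where $n\ge2$. Let $1\le q\le p$ and $\alpha=\min\{p,\,2\lfloor q/2\rfloor+2\}$. For $0<\epsilon\le\frac12$, some deterministic method has error at most $\epsilon$ on $\mathcal F_p(E)$ after*
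$$C\,\epsilon^{-1/\alpha}\,\ln n\,\ln^2(1/\epsilon)$$
*calls of the oracle of order $q$. If $n\ge(N+1)(N+2)$, any deterministic method with $N$ calls has error at least $c\,N^{-\alpha}/\ln^p(N+1)$.*

**Proof:** Put $s=\max\{m,\ln n\}$, and let $\|\cdot\|_s$ be the $\ell_s$-norm or the Schatten $s$-norm, respectively. Then $\|x\|\le\|x\|_s\le e\|x\|$.

By the Clarkson–McCarthy inequality [18], $2^{s-1}\|x\|_s^s$ is a prox-function on $B_E$ of degree $s$ and radius $2e$. The UMD constant of $\|\cdot\|_s$ in $L^s$ is $O(s)$ [15,22]. Hence $\kappa_m(E)\le C\ln n$. The upper bound follows from Theorem 3.1 if $p<m$, and from Theorem 4.1 if $p\ge m$.

Both spaces cover $\ell_\infty^k$ for all $k\le n$: for matrices, take the diagonal entries. So Theorems 5.1 and 5.2 apply with $r=\infty$. ■

The UMD assumption cannot simply be removed from Theorem 6.1. The space $\ell_1$ has cotype two, but its subspace of dimension $2^n$ covers $\ell_\infty^n$. So the lower bounds with $r=\infty$ apply to it.

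Our results determine the exponents but not the logarithmic factors. Also, Lemma 4.2 proves only the existence of the selection rule. Theorem 4.1 therefore says nothing about the arithmetic cost of method (23).

## Appendix

**Lemma A.1:** *Let $M\ge2$ and $\nu=\max\{p+2,\lceil\ln M\rceil\}$. For $\xi\in\mathbb R^M$ and $1\le j\le M$, let $S_j(\xi)$ be the root $s$ of the equation*
$$\Gamma_j(\xi,s):=\sum_{i\le j}(1+\xi_i-s)_+^\nu=1.$$
*Then the following statements hold.*

*(a) The function $S_j$ is convex, and $\max_{i\le j}\xi_i\le S_j(\xi)\le\max_{i\le j}\xi_i+1$.*

*(b) If $\xi_i<\xi_j-1$ for all $i>j$, then $S_M=S_j$ in a neighbourhood of $\xi$.*

*(c) The function $S_j$ is $p+1$ times continuously differentiable. In the maximum norm, $\|D^kS_j\|\le C\nu^{k-1}$ for $1\le k\le p+1$.*

**Proof:** The function $\Gamma_j$ is strictly decreasing in $s$ as long as it is positive. It is at least one at $s=\max_{i\le j}\xi_i$, and it vanishes at $s=\max_{i\le j}\xi_i+1$. So the root exists, is unique, and satisfies the bounds in (a). The epigraph of $S_j$ is the convex set $\{\Gamma_j\le1\}$.

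The condition in (b) defines an open set. On this set, the terms with $i>j$ vanish at $s=S_j(\xi)\ge\xi_j$. This proves (b).

For (c), put $y_i=(1+\xi_i-S_j(\xi))_+\in[0,1]$, so that $\sum_{i\le j}y_i^\nu=1$. By Hölder's inequality, $\sum_{i\le j}y_i^{\nu-k}\le M^{k/\nu}\le e^k$ for $k\le p+1$. Hence, on the graph of $S_j$,
$$\|D^k\Gamma_j\|\le(2e\nu)^k,\qquad |\partial_s\Gamma_j|=\nu\sum_{i\le j}y_i^{\nu-1}\ge\nu.$$
The implicit function theorem gives the smoothness of $S_j$. Its gradient is a probability vector, which proves the bound for $k=1$.

For $k\ge2$, differentiate the identity $\Gamma_j(\xi,S_j(\xi))=1$ $k$ times. One of the resulting terms is $\partial_s\Gamma_j\cdot D^kS_j$. Every other term is some $D^i\Gamma_j$ with $i\ge2$, applied to $i$ derivatives of the map $\xi\mapsto(\xi,S_j(\xi))$ whose orders sum to $k$. By induction, its norm is at most $C\nu^i\nu^{k-i}=C\nu^k$. Dividing by $|\partial_s\Gamma_j|\ge\nu$ completes the proof. ■
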